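# Tail probabilities of the mean starting hitting time for a random walk on a random graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H^i$ be the mean starting hitting time (Kemeny's constant) of simple random walk on $\mathcal G(n,p)$ conditioned to be connected, where $np/\log n\to\infty$ and $p$ is bounded away from $1$. Its fluctuations are Gaussian on a scale $\sigma\asymp(n^2p^3)^{-1/2}$. We ask how far into the tails this persists. On the logarithmic scale, the lower tail stays Gaussian for all deviations $\sigma\ll x\ll 1/p$. For the upper tail and $\sigma\ll x\ll n^3p$ we prove a variational formula, sharp up to an arbitrarily small relative change of $x$, in which a shortage of edges competes with a pendant lollipop. When $np\gg\sqrt n$, the Gaussian behaviour ends at $x\sim2\sigma\sqrt{n|\log(1-p)|}$, and deviations of constant size have a step rate function with jumps at $0,\,2,\,20/3,\,44/3,\,55/2,\dots$

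## 1. Introduction

Hitting times of random walks have been studied from two directions. On a typical graph they are of order $n$ and sharply concentrated. On extremal graphs, such as the lollipop, they are of order $n^3$. In this note we show that the extremal graphs enter the theory of random graphs as soon as one asks for tail probabilities.

Let $G$ be a realization of $\mathcal G(n,p)$ on $V=\{1,\dots,n\}$. Throughout we assume that $p=p_n$ satisfies
$$np/\log n\to\infty\qquad\text{and}\qquad\sup_n p_n<1. \tag{1.1}$$
We write $\mathbb P_c$ and $\mathbb E_c$ for probability and expectation given that $G$ is connected, an event of probability $1-o(1)$. Let $d_v$ be the degree of $v$, let $e(G)$ be the number of edges, and put $\pi_v=d_v/2e(G)$. If $H_{ij}$ is the expected time simple random walk needs to get from $i$ to $j$, the *mean starting hitting time* is
$$H^i=\sum_{j\in V}\pi_jH_{ij}.$$
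It does not depend on $i$ and is also called Kemeny's constant $K(G)$.

Löwe and Torres [12] proved that $H^i=n(1+o(1))$ with high probability for sufficiently dense graphs, and Sylvester [16] obtained concentration results close to the connectivity threshold. Individual hitting times are treated in [8, 15]. Löwe and Terveer [11] gave a Central Limit Theorem (CLT) for $H^i$. Recently Bodirsky, Ciardo and Kang [4] analyzed the effect of a single edge on $H^i$. All of this concerns typical realizations. We ask a question that, to our knowledge, has not been considered: *where does the Gaussian behaviour found in [11] stop, and what replaces it?*

Put
$$d=np,\qquad L=-n\log(1-p),\qquad \sigma^2=\frac{2(1-p)}{n^2p^3}.$$
Then $d\le L=O(d)$, and $e^{-L}$ is roughly the probability that a given vertex is isolated. For integers $a\ge2$ and $\ell\ge1$ let
$$f(a,\ell)=a(a-1)\ell+\ell(\ell-1)+\frac{(a-1)(a-2)}a,\qquad f_k=\max_{a+\ell-1=k}f(a,\ell),$$
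and set $f_0=f_1=0$. Thus $f_2,f_3,f_4,f_5$ are $2,\frac{20}3,\frac{44}3,\frac{55}2$, and $f_k\sim4k^3/27$.

A *trap* is a triple $\theta=(a,\ell,\rho)$ with $\rho\in[p,1]$. It stands for $a$ vertices with edge density $\rho$, tied to the rest of the graph by a path of length $\ell$. Its *gain* and *cost* are
$$g(\theta)=\rho f(a,\ell),\qquad c(\theta)=(a+\ell-1)L+\binom a2I_p(\rho),$$
where $I_p(\rho)=\rho\log\frac\rho p+(1-\rho)\log\frac{1-\rho}{1-p}$. We also allow the empty trap, with gain and cost $0$. Define
$$\Lambda_n(x)=\min_\theta\Big\{c(\theta)+\frac{(x-g(\theta))_+^2}{2\sigma^2}\Big\},\qquad \mathcal U_n(x)=-\log\mathbb P_c\big(H^i\ge\mathbb E_cH^i+x\big).$$
We write $a_n\ll b_n$ for $a_n/b_n\to0$. Our main result is the following.

**Theorem 1.1.** *Assume (1.1) and let $x=x_n$.*

*a) If $\sigma\ll x\ll n^3p$, then for every $\eta\in(0,1)$ and all large $n$,*
$$(1-\eta)\,\Lambda_n\big((1-\eta)x\big)\le\mathcal U_n(x)\le(1+\eta)\,\Lambda_n\big((1+\eta)x\big).$$

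*b) If $\sigma\ll x\ll1/p$, then $-\log\mathbb P_c(H^i\le\mathbb E_cH^i-x)\sim x^2/2\sigma^2$.*

Downward deviations of larger order than $1/p$ are impossible, since $H^i\ge n-2$ and $\mathbb E_cH^i=n-2+O(1/p)$. Also $H^i\le n^3$, so for fixed $p$ part a) covers every order between the CLT scale and the largest possible one.

To make a) explicit, let
$$J(y)=\min\{c(\theta):g(\theta)\ge y\},\qquad x^*=\min_{y>0}\Big(\frac y2+\frac{\sigma^2J(y)}y\Big).$$

**Corollary 1.2.** *Assume (1.1) and $\sigma\ll x\ll n^3p$. Then $\mathcal U_n(x)\sim x^2/2\sigma^2$ if and only if $\limsup x/x^*\le1$. Moreover,*
$$x^*\sim\begin{cases}2\sigma\sqrt L,& d\gg\sqrt n,\\[2pt] 5\,\big(n/(2d^2)\big)^{3/5},&(n\log^5n)^{1/7}\ll d\ll\sqrt n,\\[2pt] \big(18\,n^2d^{-5}\log(nd^2)\big)^{1/3},& d\ll(n\log^5n)^{1/7}.\end{cases}$$

**Corollary 1.3.** *Assume (1.1).*

*a) If $d\gg\sqrt n$, and $k\ge2$ and $x\in(f_{k-1},f_k)$ are fixed, then*
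$$\mathbb P_c\big(H^i\ge\mathbb E_cH^i+x\big)=(1-p)^{(k+o(1))n}.$$

*b) If $\max(1,x^*)\ll x\ll n^3p$, then*
$$\mathcal U_n(x)\sim\begin{cases}L\,(27x/4)^{1/3},&x\ll(d/\log(1/p))^3,\\[2pt] \sqrt{xd\,\log\big(n^3p/\max(x,d^3)\big)},&x\gg(d/\log(1/p))^3.\end{cases}$$

For example, in $\mathcal G(n,\frac12)$ an excess of $n^{-1/3}$ and an excess of $1.9$ both have probability $4^{-n+o(n)}$. An excess of $2.1$ has probability $8^{-n+o(n)}$.

Competition between a Gaussian and a localized mechanism is familiar from sums of heavy-tailed variables [14], and localization also governs upper tails of subgraph counts [9]. Here the positions of the steps come from an exact extremal result, Proposition 2.2. It is an analogue of the theorem of Brightwell and Winkler [5] that lollipops maximize hitting times.

Section 2 collects formulas for $H^i$. In Section 3 we show that, outside an event of very small probability, deleting few vertices leaves an almost regular expander. On such graphs $H^i$ is nearly linear in the number of edges, as we prove in Section 4. Section 5 accounts for the deleted vertices. Sections 6 and 7 contain the proofs of the theorem and its corollaries. Two deterministic optimization problems are solved in the appendix.

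## 2. Spectral and electrical descriptions of $H^i$

Let $G$ be a connected graph on $V$, with adjacency matrix $A$ and degree matrix $D$. Put
$$B=D^{-1/2}AD^{-1/2},\qquad\phi=(\sqrt{\pi_v})_{v\in V},\qquad M=B-\phi\phi^\top.$$
A superscript indicates the graph when necessary. If $1=\lambda_1>\lambda_2\ge\dots$ are the eigenvalues of $B$, then $K(G)=\sum_{k\ge2}(1-\lambda_k)^{-1}$, see [10, Section 3]. The function
$$\psi(\lambda)=\frac{\lambda^2}{1-\lambda}=\frac1{1-\lambda}-1-\lambda$$
is nonnegative and convex on $(-\infty,1)$. Since $\operatorname{tr}B=0$,
$$K(G)=|V|-2+\Psi(G),\qquad\Psi(G):=\operatorname{tr}\psi(M). \tag{2.1}$$
We will perturb this trace using a standard form of Klein's inequality.

**Lemma 2.1.** *Let $X,Y$ be symmetric matrices with spectra in an interval on which $\alpha\le h''\le\beta$. Then*
$$\tfrac\alpha2\|Y-X\|_F^2\le\operatorname{tr}\big[h(Y)-h(X)-h'(X)(Y-X)\big]\le\tfrac\beta2\|Y-X\|_F^2.$$

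*Proof.* Let $(\lambda_i,x_i)$ and $(\mu_j,y_j)$ be orthonormal eigenpairs of $X$ and $Y$. The trace equals
$$\sum_{i,j}\langle x_i,y_j\rangle^2\big[h(\mu_j)-h(\lambda_i)-h'(\lambda_i)(\mu_j-\lambda_i)\big],$$
while $\|Y-X\|_F^2=\sum_{i,j}\langle x_i,y_j\rangle^2(\mu_j-\lambda_i)^2$. Apply Taylor's theorem. ∎

For a vector $\xi$ with sum zero let $\mathcal E_G(\xi)=\xi^\top(D-A)^+\xi$. By Thomson's principle this is the least energy of a flow with divergence $\xi$, and $R(u,v)=\mathcal E_G(\delta_u-\delta_v)$ is the effective resistance [13, Chapter 2]. The spectral formula reads $K(G)=\sum_vd_v\mathcal E_G(\delta_v-\pi)$. As $\mathcal E_G$ is a positive quadratic form, the usual identities for a variance give
$$K(G)=\min_\nu\sum_vd_v\mathcal E_G(\delta_v-\nu)=\frac1{4e(G)}\sum_{u,v}d_ud_vR(u,v), \tag{2.2}$$
where $\nu$ runs over probability vectors. In particular $0\le\Psi(G)\le|V|^3$.

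For $S\subsetneq V$ let $\operatorname{vol}(S)=\sum_{v\in S}d_v$, and let $B_{SS}$ be the principal submatrix of $B$ on $S$. Its eigenvalues lie in $(-1,1)$. Define
$$\tau(S):=\operatorname{tr}\psi(B_{SS})=\operatorname{tr}(I-B_{SS})^{-1}-|S|=\sum_{v\in S}d_vR(v,V\setminus S)-|S|. \tag{2.3}$$
We call $S$ a *pendant $(a,\ell)$-lollipop* if the edges meeting $S$ form a clique on $a$ vertices of $S$, together with a path of length $\ell$ from the clique to $V\setminus S$.

**Proposition 2.2.** *For every connected graph and every $S\subsetneq V$ we have $\tau(S)\le f_{|S|}$. A pendant $(a,\ell)$-lollipop has $\tau(S)=f(a,\ell)$.*

The proof is in the appendix.

## 3. Extracting an expander

From now on $\varepsilon\in(0,\frac1{10})$ is fixed and $n$ is large. The constants $C$ and those in $O(\cdot)$ do not depend on $\varepsilon$ unless a subscript says so. The terms $o(\cdot)$ may depend on it.

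Call a graph $\Gamma$ *good* if all its degrees lie in $[(1-\varepsilon)d,(1+\varepsilon)d]$ and $\|M^\Gamma\|\le\varepsilon$. A good graph is connected and has at least $d^2/4$ edges. It satisfies $(M^2)_{uu}\le(B^2)_{uu}\le C/d$. Hence, using Cauchy–Schwarz for the second bound,
$$|M_{uv}|\le C/d,\qquad|(M\,q(M)\,M)_{uv}|\le C\|q(M)\|/d \tag{3.1}$$
for all $u,v$ and every function $q$. In particular $\Psi(\Gamma)\le C|V(\Gamma)|/d$.

We use the following result of Bilu and Linial [3, Lemma 3.3]. Let $W$ be symmetric with zero diagonal and rows of $\ell^1$-norm at most $\Delta$, and let $0<\alpha\le\Delta$. If $|\mathbf 1_X^\top W\mathbf 1_Y|\le\alpha\sqrt{|X||Y|}$ for all disjoint sets $X,Y$, then $\|W\|\le C\alpha(1+\log(\Delta/\alpha))$.

Deleting atypical vertices to restore a spectral bound is an idea from [1, 6]. We need a version with a very small failure probability.

**Lemma 3.1.** *There is $c_\varepsilon>0$ such that for all integers $1\le j\le\varepsilon n/4$, with probability at least $1-e^{-c_\varepsilon dj}$, some set $S$ with $|S|<j$ makes $G-S$ good.*

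*Proof.* Let $\delta=\varepsilon/2$, and let $\gamma>0$ be small in terms of $\delta$. Start with $U=V$. As long as fewer than $j$ vertices have been deleted, repeat the following step.

- If a vertex has degree outside $[(1-\delta)d,(1+\delta)d]$ in $G[U]$, delete it.
- Otherwise, if disjoint $X,Y\subset U$ satisfy $\big|e(X,Y)-p|X||Y|\big|>\gamma d\sqrt{|X||Y|}$, delete $X\cup Y$.
- Otherwise stop.

Suppose the procedure stops by the third rule. The Bilu–Linial lemma with $\Delta=3d$ and $\alpha=\gamma d$ gives $\|A^{G[U]}-p\mathbf 1\mathbf 1^\top\|\le\delta d$. So $B^{G[U]}$ is within $\delta/(1-\delta)\le\varepsilon$ of a positive semidefinite matrix of rank one. By Weyl's inequality $G[U]$ is good.

It remains to bound the probability that at least $j$ vertices are deleted. Fix a possible history of the procedure. A step of the first kind requires a binomial variable with mean in $[(1-\delta/2)d,d]$ to deviate by $\delta d/2$.

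In a step of the second kind, put $b=|X|+|Y|$. The discrepancy is at most $2d\min(|X|,|Y|)$, which forces $\sqrt{|X||Y|}\ge\gamma b/4$. So $e(X,Y)$, whose mean is at most $db$, deviates by at least $\gamma^2db/4$.

By Chernoff's bound, a step deleting $b$ vertices thus requires an event of probability at most $2e^{-cdb}$, where $c=c(\varepsilon)>0$. These events involve disjoint sets of pairs, so they are independent. At most $(4n)^t$ histories delete exactly $t$ vertices: list the vertices, and mark each as single, first in an $X$, later in an $X$, or in a $Y$. The probability in question is therefore at most $\sum_{t\ge j}(8ne^{-cd})^t\le e^{-cdj/2}$. ∎

Taking $j=1$, with $\varepsilon/2$ in place of $\varepsilon$, we obtain
$$\mathbb P\big(\mathcal G(r,p')\text{ is not good}\big)\le n^{-10}\qquad\text{if }r\sim n\text{ and }p'\sim p. \tag{3.2}$$

## 4. Linearizing $H^i$

In a typical dense graph one new edge changes $K$ by about $-2/d^2$, see [4, Section 3]. Single-edge influences are also used in [2] to control a remainder in a CLT for meeting times. We need an estimate for many edges at once. Vectors and matrices are extended by zeros where necessary.

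**Lemma 4.1.** *Let $\Gamma$ be good with vertex set $U$. Let $G$ be a connected graph on $V\supseteq U$ in which all vertices of $U$ have degree at least $(1-\varepsilon)d$. If the two edge sets differ in at most $t$ edges, then*
$$\sum_{u,v\in U}|B^G_{uv}-B^\Gamma_{uv}|\le\frac{Ct}d,\qquad\sum_{u,v\in U}|B^G_{uv}-B^\Gamma_{uv}|^2\le\frac{Ct}{d^2},\qquad\|\phi^G-\phi^\Gamma\|^2\le\frac{Ct}{d^2}.$$

*Proof.* Let $\Delta_u=|d^G_u-d^\Gamma_u|$, so that $\sum_u\Delta_u\le2t$. An edge present in only one graph contributes $O(1/d)$ to the first sum. A common edge $uv$ contributes $O((\Delta_u+\Delta_v)/d^2)$, and each vertex lies in at most $2d$ common edges. This gives the first bound. The second follows because all entries involved are $O(1/d)$. Finally, $\|\phi^G-\phi^\Gamma\|^2\le\|\pi^G-\pi^\Gamma\|_1\le2t/e(\Gamma)$. ∎

Call a good graph *very good* if $|(M^2)_{uv}|\le\varepsilon/d$ for all $u\ne v$. For a graph $\Gamma$ on $r$ vertices put
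$$Z(\Gamma)=-\frac2{d^2}\Big(e(\Gamma)-\binom r2p\Big),$$
and, if $\Gamma$ is connected, $Y(\Gamma)=\Psi(\Gamma)-Z(\Gamma)$.

**Lemma 4.2.** *Let $\Gamma$ be very good and let $\Gamma'$ be good, on the same vertex set. If they differ in $t$ edges, then $|Y(\Gamma')-Y(\Gamma)|\le C\varepsilon t/d^2$.*

*Proof.* Write $\psi(\lambda)=\lambda^2+\chi(\lambda)$. The quadratic part gives the U-statistic of [11]:
$$\operatorname{tr}M^2=\sum_{u,v}\frac{a_{uv}}{d_ud_v}-1.$$
Regard this as a function of real edge weights. On the segment between the two adjacency matrices all degrees are $(1+O(\varepsilon))d$. There the derivative in the weight of $\{u,v\}$ is
$$\frac2{d_ud_v}-\frac2{d_u^2}\sum_w\frac{a_{uw}}{d_w}-\frac2{d_v^2}\sum_w\frac{a_{vw}}{d_w}=\frac{-2+O(\varepsilon)}{d^2}.$$
Hence $\operatorname{tr}M^2-Z$ changes by $O(\varepsilon t/d^2)$.

Let $M',B',\phi'$ belong to $\Gamma'$. We have $|\chi''|\le C\varepsilon$ on $[-\varepsilon,\varepsilon]$, and $\|M'-M\|_F^2\le Ct/d^2$ by Lemma 4.1. Put $F=\chi'(M)$. Since $F\phi=0$, Lemma 2.1 gives
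$$\operatorname{tr}\chi(M')-\operatorname{tr}\chi(M)=\operatorname{tr}F(B'-B)-(\phi'-\phi)^\top F(\phi'-\phi)+O(\varepsilon t/d^2).$$
Now $F=3M^2+Mq(M)M$ with $\|q(M)\|\le C\varepsilon$. So $\|F\|\le C\varepsilon$, and the off-diagonal entries of $F$ are $O(\varepsilon/d)$ by (3.1) and because $\Gamma$ is very good. The diagonal of $B'-B$ vanishes. By Lemma 4.1 both remaining terms are $O(\varepsilon t/d^2)$. ∎

Let $\mu_r$ be the expectation of $\Psi(\mathcal G(r,p))$ given connectedness. By (2.1), $H^i-\mathbb E_cH^i=\Psi(G)-\mu_n$.

**Proposition 4.3.** *Let $r\sim n$ with $r\le n$, and let $\Gamma$ have law $\mathcal G(r,p)$. For all $z\ge1$,*
$$\mathbb P\big(\Gamma\text{ is good},\ |Y(\Gamma)-\mu_r|>C\varepsilon\sigma z\big)\le2e^{-z^2}.$$

*Proof.* Fix $\delta>0$. By Chernoff's bound, with high probability all degrees are within $\delta d$ of $d$ and all codegrees are within $\delta d$ of $np^2$. In that case $(M^2)_{uv}=(B^2)_{uv}-\phi_u\phi_v=O(\delta/d)$ for $u\neq v$. Together with (3.2), this shows that $\Gamma$ is very good with high probability.

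Let $m$ be a median of $Y$ given that $\Gamma$ is very good. Let $\mathcal A$ be the set of very good graphs with $Y\le m$, so that $\mathbb P(\mathcal A)\ge1/3$. Let $T$ be the least number of edge changes that moves $\Gamma$ into $\mathcal A$.

The edge exposure martingale of $T$ has increments bounded by $1$, and the sum of its conditional variances is at most $\binom r2p\le nd$. Thus $(\mathbb ET)^2/3\le\operatorname{Var}T\le nd$. Freedman's inequality [7] gives
$$\mathbb P(T\ge\mathbb ET+t)\le\exp\big(-t^2/(2nd+2t)\big).$$
Hence $\mathbb P(\Gamma\text{ good},\,T>Cz\sqrt{nd})\le e^{-z^2}$ for $1\le z^2\le nd$. For larger $z$ this is trivial, as two good graphs differ in at most $2nd$ edges.

Now use Lemma 4.2 and $\sqrt{nd}/d^2\asymp\sigma$, and repeat the argument with $Y\ge m$. This proves the claim with $m$ in place of $\mu_r$. Integration gives $\mathbb E[|Y-m|;\text{good}]\le C\varepsilon\sigma$. By (3.2), $\mathbb EZ=0$ and $|\Psi|,|Z|\le n^3$, it follows that $|\mu_r-m|\le C\varepsilon\sigma$. ∎

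**Remark 4.4.** As $\varepsilon$ is arbitrary, $(H^i-\mathbb E_cH^i)/\sigma$ is asymptotically standard normal. The variance stated in the March 2020 version of [11] is asymptotic to $(2+p(1-p))\sigma^2$, so the order agrees but the constant does not. Our proofs use no result of [11].

## 5. Removing the exceptional vertices

**Lemma 5.1.** *Let $G$ be connected, let $\Gamma=G-S$ be good, and put $b=\operatorname{vol}(S)$.*

*a) $\Psi(G)\ge\Psi(\Gamma)-Cb/d^2$.*

*b) If $|S|\le s$ and $b\le sd$ for a constant $s$, then $\Psi(G)=\Psi(\Gamma)+\tau(S)+O_s(1/d)$.*

*c) $\Psi(G)\le\Psi(\Gamma)+\tau(S)+Cb/d$.*

*d) If $|S|\ge2$ and exactly one edge leaves $S$, then $\Psi(G)\ge\Psi(\Gamma)+(1-3\pi(S))\tau(S)$.*

*Proof.* Let $U=V\setminus S$.

a) The matrix $F=\psi'(M^\Gamma)$ is supported on $U\times U$. It satisfies $F\phi^\Gamma=0$ and $\|F\|\le C$, and its entries are $O(1/d)$ by (3.1). By Lemma 4.1,
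$$\operatorname{tr}F(M^G-M^\Gamma)=\operatorname{tr}F(B^G-B^\Gamma)-(\phi^G-\phi^\Gamma)^\top F(\phi^G-\phi^\Gamma)=O(b/d^2). \tag{5.1}$$
Apply Lemma 2.1 with $\psi''\ge0$.

b) Let $M_0=M^\Gamma\oplus B_{SS}$, so that $\operatorname{tr}\psi(M_0)=\Psi(\Gamma)+\tau(S)$. Since $\tau(S)\le f_s$, the spectrum of $M_0$ is bounded away from $1$ in terms of $s$. The squared entries of $B^G$ on $S\times U$ sum to at most $Cs/d$. With Lemma 4.1 we get $\|M^G-M_0\|_F^2=O_s(1/d)$, so the spectrum of $M^G$ is bounded away from $1$ as well.

Apply Lemma 2.1 with $X=M_0$ and $Y=M^G$. The linear term is (5.1) minus $\phi_S^\top\psi'(B_{SS})\phi_S$, where $\phi_S$ is the restriction of $\phi^G$ to $S$. As $\|\phi_S\|^2=\pi(S)\le Cb/d^2$, the linear term is $O_s(1/d)$.

c) The spectral gap of $\Gamma$ gives $\mathcal E_\Gamma(\delta_u-\pi^\Gamma)\le C/d$ for $u\in U$. By convexity the same holds with any probability vector on $U$ in place of $\delta_u$.

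For $v\in S$, take the unit current from $v$ to $U$, which uses only edges meeting $S$, and continue it inside $\Gamma$ to $\pi^\Gamma$. This shows $\mathcal E_G(\delta_v-\pi^\Gamma)\le R(v,U)+C/d$. For $u\in U$ use $\mathcal E_G\le\mathcal E_\Gamma$ and $\sum_{u\in U}(d_u^G-d_u^\Gamma)\le b$. Then (2.2) with $\nu=\pi^\Gamma$ yields
$$K(G)\le K(\Gamma)+|S|+\tau(S)+Cb/d.$$
By (2.1) this is the claim.

d) Let $w\in U$ be the endpoint of the edge leaving $S$. Put $\bar v=v$ for $v\in U$ and $\bar v=w$ for $v\in S$. Then $R_G(u,v)\ge R_\Gamma(\bar u,\bar v)$ for all pairs, and the difference is $R(v,U)$ if $u\in U$ and $v\in S$. By (2.2) and the variance identity behind it,
$$K(G)\ge\min_\nu\sum_{v\in V}d_v^G\,\mathcal E_\Gamma(\delta_{\bar v}-\nu)+\pi(U)\big(|S|+\tau(S)\big).$$
The minimum is at least $K(\Gamma)$. Finally, $R(v,U)\ge1$ on $S$ and $b\ge2|S|-1$. So $\tau(S)\ge|S|/2$, which gives $\pi(S)(|S|+\tau(S))\le3\pi(S)\tau(S)$. ∎

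Now let $N=N_n$ satisfy $1\ll N\ll nd$, and write $Z_S=Z(G-S)$. Call $S$ *admissible* if $G-S$ is good and
$$|\Psi(G-S)-\mu_n-Z_S|\le C_0\,\varepsilon\sigma\sqrt N,$$
where $C_0$ is a large constant independent of $\varepsilon$. This property depends on $G-S$ only. Put $C_\varepsilon=\max(1,2/c_\varepsilon)$, and let $\mathcal S$ be the family of sets of size at most $C_\varepsilon N/d$. Since $d\gg\log n$, we have $|\mathcal S|=e^{o(N)}$.

**Proposition 5.2.** *a) With probability at least $1-e^{-N}$, some $S\in\mathcal S$ is admissible and has $\operatorname{vol}(S)\le8C_\varepsilon N$.*

*b) Uniformly in $S\in\mathcal S$ and $0\le w\le\sigma\sqrt{2N}$, and for either sign, both $\mathbb P(\pm Z_S\ge w)$ and $\mathbb P(\pm Z_S\ge w,\ S\text{ admissible})$ equal $\exp(-w^2/2\sigma^2+o(N))$.*

*Proof.* Let $r\sim n$ and fix a vertex $v$ of $\mathcal G(r,p)$. With probability $1-O(n^{-10})$, we have $1\le d_v\le2d$ and deleting $v$ leaves a good graph. Lemma 5.1b) with $S=\{v\}$ then gives $|\mu_r-\mu_{r-1}|\le C/d$. So for $S\in\mathcal S$,
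$$|\mu_{n-|S|}-\mu_n|=O_\varepsilon(N/d^2)=o(\sigma\sqrt N), \tag{5.2}$$
because $N\ll nd$. Proposition 4.3 with $z^2=2N$ now shows
$$\mathbb P(G-S\text{ is good, but }S\text{ is not admissible})\le2e^{-2N}. \tag{5.3}$$

a) The number $X$ of edges meeting $S$ satisfies $\mathbb Ee^X\le e^{2d|S|}$. Hence $\mathbb P(\operatorname{vol}(S)>8C_\varepsilon N)\le e^{-2N}$. Sum this and (5.3) over $\mathcal S$, and apply Lemma 3.1 with $j=\lceil C_\varepsilon N/d\rceil$.

b) We have $\operatorname{Var}Z_S\sim\sigma^2$, and the deviations of $e(G-S)$ in question are $o(nd)$. So Bernstein's inequality gives the upper bound, and Stirling's formula gives
$$\mathbb P(w\le\pm Z_S\le w+\sigma)\ge\exp(-w^2/2\sigma^2-o(N)).$$
Let $r=n-|S|$, and condition on a value $m$ of $e(G-S)$ in this window. Then $G-S$ is $\mathcal G(r,p')$, with $p'=m/\binom r2\sim p$, conditioned on an event of probability at least $n^{-2}$. By (3.2) it is good with conditional probability at least $1/2$. Subtracting (5.3) finishes the proof. ∎

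## 6. Proof of Theorem 1.1

Conditioning on connectedness changes probabilities by a factor $1+o(1)$. So it suffices to estimate the probability that $G$ is connected and the deviation occurs.

**Proof of b).** Let $N=x^2/2\sigma^2$. The assumption says that $1\ll N\ll nd$. On the event of Proposition 5.2a), Lemma 5.1a) and the last estimate in (5.2) give
$$\Psi(G)-\mu_n\ge Z_S-C_0\varepsilon x-o(x).$$
By Proposition 5.2b) and a union bound over $\mathcal S$, the deviation has probability at most $\exp(-(1-C\varepsilon)N)$.

For the converse, apply Proposition 5.2b) with $4N$ in place of $N$, with $S=\emptyset$ and with $w=(1+2C_0\varepsilon)x$. For small $\varepsilon$, the deviation has probability at least $\exp(-(1+C\varepsilon)N)$. Let $\varepsilon\to0$. ∎

**Proof of a).** We will take $N=\Lambda_n(x')$ with $x'=(1\mp\eta)x$. The empty trap shows
$$\sigma\sqrt{2N}\le x'\le2x. \tag{6.1}$$
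We have $N\ge\min(x'^2/2\sigma^2,2L)\to\infty$. The trap with $\rho=p$ and $a=\ell=\lceil(2x/p)^{1/3}\rceil+1$ has gain at least $2x$ and cost $o(nd)$. So $1\ll N\ll nd$.

By passing to subsequences we may assume that $N=O(d)$ or $N\gg d$. In the second case
$$(N/d)^2=o(x). \tag{6.2}$$
Indeed, fix $\omega>0$ and take $\ell=\lfloor N/2L\rfloor$, $a=\lfloor\omega\sqrt\ell\rfloor$ and $\rho=1$. This trap costs $(\frac12+o(1))N<N$, so its gain is less than $x'$. Its gain is at least $(1-o(1))\omega^2\ell^2$, and $\omega$ is arbitrary.

*Upper bound on the probability.* Let $N=\Lambda_n((1-\eta)x)$. To each $S\in\mathcal S$ we will assign a random trap $\theta_S$, determined by the edges meeting $S$, with two properties.

(i) $\theta_S$ takes $e^{o(N)}$ values, and $\mathbb P(\theta_S=\theta)\le e^{-c(\theta)+o(N)}$ uniformly.

(ii) If $G$ is connected, $G-S$ is good and $\operatorname{vol}(S)\le8C_\varepsilon N$, then $\Psi(G)\le\Psi(G-S)+g(\theta_S)+o(x)$.

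Put $U=V\setminus S$ and $s=|S|$. If $S$ is empty, or some vertex of $S$ has no path to $U$, let $\theta_S$ be empty. Otherwise let $S_0$ be the set of vertices of $S$ with at most $d^{2/3}$ neighbours in $U$. Vertices belong to $S_0$ independently of each other and of $G[S]$, each with probability at most
$$(1-p)^{n-s}\sum_{j\le d^{2/3}}\Big(\frac d{1-p}\Big)^j=e^{-(1-o(1))L}. \tag{6.3}$$

*Case $N=O(d)$.* Here $s$ is bounded. As $S\ne\emptyset$, we have $N\ge d/C_\varepsilon$. Since $\sigma\sqrt d\asymp\sqrt n/d\ge d^{-1/2}$, (6.1) shows that $d^{-2/3}=o(x)$.

Let $k=|S_0|$. If $k\le1$, let $\theta_S$ be empty. Otherwise let $\theta_S=(a,\ell,1)$ with $a+\ell-1=k$ and $f(a,\ell)=f_k$. Its cost is $kL+O_\varepsilon(\log n)$, so (i) follows from (6.3).

The entries of $B_{SS}$ outside $S_0\times S_0$ are at most $d^{-1/3}$. Apply Lemma 2.1 with $X=B_{S_0S_0}\oplus0$ and $Y=B_{SS}$. The linear term vanishes, and both spectra are bounded away from $1$ by Proposition 2.2. Hence
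$$\tau(S)=\tau(S_0)+O_\varepsilon(d^{-2/3})\le f_k+o(x).$$
Lemma 5.1b) gives (ii).

*Case $N\gg d$.* Let $\ell$ be the largest distance of a vertex from $V\setminus S_0$. Choose, by a fixed rule, a shortest path realizing it. This path has $\ell$ vertices in $S_0$. Let $Q$ be the rest of $S_0$, and put $a=|Q|$. If $a\le1$, let $\theta_S$ be empty. Otherwise let
$$\theta_S=(a,\ell,\rho),\qquad\rho=\max\Big(p,\ e(Q)\Big/\binom a2\Big).$$
There are at most $3^ss^2=e^{o(N)}$ possibilities for $(S_0,Q,e(Q))$. By (6.3) and Chernoff's bound, each one with $a\ge2$ has probability at most
$$\exp\Big(-(1-o(1))(a+\ell)L-\binom a2I_p(\rho)\Big).$$
Since $sL=O_\varepsilon(N)$, this proves (i).

For (ii), let $d_v^S$ be the degree of $v$ in $G[S]$. For $v\in S$ we have
$$(d_v-d_v^S)R(v,U)\le1\qquad\text{and}\qquad R(v,U)\le1+\operatorname{dist}(v,V\setminus S_0).$$
A vertex of $Q$ has at most three neighbours on a shortest path, so $e(S_0)\le e(Q)+3a+\ell$. By (2.3),
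$$\tau(S)\le\sum_{v\in S}d_v^SR(v,U)\le2s^2+2\ell\,e(S_0)\le2\ell\,e(Q)+8s^2\le g(\theta_S)+8s^2.$$
Now Lemma 5.1c) and (6.2) give (ii).

To conclude, choose $\varepsilon$ with $2C_0\varepsilon<\eta/2$. Suppose that the deviation and the event of Proposition 5.2a) both occur. By (ii) and (6.1), some $S\in\mathcal S$ satisfies
$$Z_S\ge(1-\eta)x-g(\theta_S).$$
The variables $Z_S$ and $\theta_S$ are independent. Put $w=((1-\eta)x-g(\theta))_+$. By (i) and Proposition 5.2b), the pair $(S,\theta)$ contributes at most
$$\exp\big(-c(\theta)-\min(w^2/2\sigma^2,N)+o(N)\big)\le e^{-N+o(N)},$$
where we used the definition of $\Lambda_n$. There are $e^{o(N)}$ pairs, so $\mathcal U_n(x)\ge(1-o(1))N$.

*Lower bound on the probability.* Let $N=\Lambda_n((1+\eta)x)$, let $\theta$ be a minimizing trap, and put $w=((1+\eta)x-g(\theta))_+$. Thus $N=c(\theta)+w^2/2\sigma^2$. If $\theta$ is empty, the claim follows from Proposition 5.2b) with $S=\emptyset$, by (6.1).

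So let $\theta=(a,\ell,\rho)$, and put $k=a+\ell-1$. Then $N\ge kL\gg k\log n$. If $N=O(d)$, replace $\rho$ by $1$. This does not decrease the gain, and it raises the cost by $O(\log n)=o(N)$.

Fix distinct vertices $u_0,\dots,u_k$. Put
$$S=\{u_1,\dots,u_k\}\in\mathcal S,\qquad Q=\{u_\ell,\dots,u_k\},\qquad h=\binom a2,\qquad j=\lceil\rho h\rceil.$$
Let $\mathcal T$ be the event that

- the path $u_0u_1\cdots u_k$ is present,
- between $j-a+1$ and $j$ further edges lie inside $Q$, and
- no other edge meets $S$.

The standard lower bound for binomial probabilities gives
$$\mathbb P(\operatorname{Bin}(h,p)=j)\ge(h+1)^{-1}e^{-hI_p(j/h)}\ge e^{-hI_p(\rho)-O(\log n)}.$$
Therefore
$$\mathbb P(\mathcal T)\ge p^k(1-p)^{kn}\,\mathbb P(\operatorname{Bin}(h,p)=j)\ge e^{-c(\theta)-o(N)}.$$

On $\mathcal T$ we have $\tau(S)\ge g(\theta)-o(x)$. If $N=O(d)$, this holds because $S$ is a pendant lollipop. If $N\gg d$, it follows from (6.2) and $\tau(S)\ge2j\ell-k\ge g(\theta)-2k^2$. Moreover, $I_p(\rho)\ge\rho-2p$ gives $\rho h\le c(\theta)+kd=O(N)$. Hence $\operatorname{vol}(S)=o(nd)$ on $\mathcal T$.

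The event that $S$ is admissible and $Z_S\ge w$ is independent of $\mathcal T$. If both occur, then $G$ is connected and $\pi(S)\to0$. For small $\varepsilon$, Lemma 5.1d) and (6.1) give
$$\Psi(G)-\mu_n\ge w+(1-o(1))g(\theta)-2C_0\varepsilon x-o(x)\ge x.$$
By Proposition 5.2b), the two events occur together with probability at least $e^{-N-o(N)}$. ∎

## 7. Proof of the corollaries

From the definitions,
$$\Lambda_n(x)=\min\Big\{\frac{x^2}{2\sigma^2},\ \min_{y>0}\Big(J(y)+\frac{(x-y)^2}{2\sigma^2}\Big)\Big\}. \tag{7.1}$$
For an integer $j\geq 1$, replacing $(a,\ell,\rho)$ by $(ja,j^2\ell,\rho)$ multiplies the gain by at least $j^4/2$ and the cost by at most $2j^2$. Hence
$$J(ty)\le C\sqrt t\,J(y)\qquad(t\ge1). \tag{7.2}$$
By compactness the minimum defining $x^*$ is attained, at some $y^*\le2x^*$. Inserting $ty^*$ gives $x^*\le ty^*/2+Cx^*/\sqrt t$. Taking $t$ to be a large constant shows $y^*\asymp x^*$. By (7.2) again,
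$$J(x)=o(x^2/\sigma^2)\qquad\text{if }x\gg x^*. \tag{7.3}$$

*Proof of Corollary 1.2.* By (7.1), $\Lambda_n(x)=x^2/2\sigma^2$ for $x\le x^*$. With Theorem 1.1 this proves the "if" part.

Conversely, taking $y=y^*$ in (7.1) gives
$$\Lambda_n(x)\le\frac{x^2}{2\sigma^2}-\frac{y^*(x-x^*)}{\sigma^2}.$$
Suppose $x/x^*$ tends to a limit in $(1,\infty)$ along a subsequence. Then this bound saves a fixed fraction of $x^2/2\sigma^2$, and Theorem 1.1 with small $\eta$ excludes Gaussian asymptotics. If the limit is infinite, use $\Lambda_n\le J$ and (7.3) instead.

To evaluate $x^*$, suppose that $\sigma^2J(y_0)\asymp y_0^2$. Then $y^*\le2x^*=O(y_0)$. By (7.2), $\sigma^2J(y)/y\gg y_0$ whenever $y\ll y_0$. So $y^*\asymp y_0$, and only the asymptotics of $J(y)$ for $y\asymp y_0$ matter. Lemma A.1 supplies them in the three regimes. With $\beta=\frac23\log(nd^2)$, minimizing gives:

| $J(y)$ for $y\asymp y_0$ | minimizer $y_0$ | minimum |
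|---|---|---|
| $2L$ | $2\sigma\sqrt L$ | $y_0$ |
| $d(27y/4)^{1/3}$ | $4(n/(2d^2))^{3/5}$ | $5y_0/4$ |
| $\sqrt{2\beta dy}$ | $2(\beta n^2/d^5)^{1/3}$ | $3y_0/2$ |

The three assumptions on $d$ give, respectively, $y_0\to0$, $1\ll y_0\ll(d/\log n)^3$ and $y_0\gg(d/\log n)^3$. These are the conditions under which Lemma A.1 yields the first column. ∎

*Proof of Corollary 1.3.* By (7.1),
$$\min\big\{J((1-\eta)x),\ \eta^2x^2/2\sigma^2\big\}\le\Lambda_n(x)\le J(x).$$
In both parts $x\gg x^*$, so by (7.3) the minimum on the left is $J((1-\eta)x)$ for large $n$. Insert these bounds and Lemma A.1 into Theorem 1.1, and let $\eta\to0$. ∎

## Appendix

*Proof of Proposition 2.2.* For $k=|S|\le1$ we have $\tau(S)=0$, so let $k\ge2$. Contract $V\setminus S$ to a root $o$. By (2.3),
$$T:=\tau(S)+k=\sum_{\text{edges }xy}\big(R(x,o)+R(y,o)\big)=\sum_{r\ge0}\operatorname{tr}B_{SS}^r.$$
Deleting an edge at $o$ does not decrease any entry of $B_{SS}$. So we may assume that each component of $G[S]$ sends exactly one edge to $o$. It therefore suffices to maximize $T$ over connected simple rooted graphs on $k+1$ vertices.

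Take a maximizer. While the root has degree one, delete it and make its neighbour the root. After $t\ge0$ steps we reach a graph $\Gamma$ on $a$ vertices whose root $v$ has degree $j\ne1$. With degrees and resistances now taken in $\Gamma$,
$$T=t^2+2t\,e(\Gamma)+W(\Gamma),\qquad W(\Gamma)=\sum_xd_xR(x,v).$$
The complete graph has $W=2(a-1)^2/a$, which gives the value $f(a,\ell)$ for lollipops. If $j=0$, the maximizer is a path, that is, a $(2,k-1)$-lollipop. So let $j\ge2$.

*Step 1: $\Gamma-v$ is connected.* Otherwise, take the edges joining $v$ to one component and reattach them at a vertex of another component. No resistance to $o$ decreases, and those in the first component increase. So $T$ increases, a contradiction.

Primes will refer to $\Gamma-v$, which has $e'$ edges. By Step 1, $2e'\ge j$.

*Step 2: $e'\le tj$.* For a neighbour $u$ of $v$, let $\Gamma_u$ arise from $\Gamma$ by deleting all edges at $v$ except $uv$. Then
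$$W(\Gamma_u)=2e'+1+\sum_xd'_xR'(x,u).$$
Let $\nu$ be the uniform distribution on the neighbours of $v$, and let $\zeta=\sum_u\nu(u)\mathcal E'(\delta_u-\nu)\ge0$. Routing a flow from $x$ to $\nu$ and then to $v$ gives
$$R(x,v)\le\frac1j+\mathcal E'(\delta_x-\nu)=\frac1j+\sum_u\nu(u)R'(x,u)-\zeta.$$
Insert this into $W(\Gamma)=\sum_xd'_xR(x,v)+\sum_{x\sim v}R(x,v)$. The second sum is at most $1+j\zeta$. As $2e'\ge j$, we obtain
$$W(\Gamma)\le\sum_u\nu(u)W(\Gamma_u)-2e'(1-1/j).$$
So replacing $\Gamma$ by a suitable $\Gamma_u$ raises $T$ by at least $2(j-1)(e'/j-t)$. Maximality gives $e'\le tj$, and in particular $t\ge1$.

*Step 3: completing $\Gamma$ does not decrease $T$.* Let $\bar e$ be the number of non-adjacent pairs in $\Gamma$. We claim that for each $x\ne v$,
$$d_xR(x,v)\le2-\frac2a+\frac{d'_x\,\bar e}j. \tag{A.1}$$
Summing over $x$ and using Step 2 gives $W(\Gamma)\le2(a-1)^2/a+2t\bar e$. Hence $T$ is at most its value for the $(a,t)$-lollipop, which proves the proposition.

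To prove (A.1), write $R=R(x,v)$, and let $\kappa$ be the number of common neighbours of $x$ and $v$. Let $X$ and $Y$ be the sets of remaining neighbours of $x$ and of $v$, excluding $x$ and $v$ themselves. Put $\alpha=|X|$ and $\beta=|Y|$, so that $d'_x=\kappa+\alpha$.

If $x\sim v$, then $j=\kappa+\beta+1$, $\bar e\ge\alpha+\beta$ and $R\le2/(\kappa+2)$. As $\kappa+2\le a$, we get $d_xR\le2-2/a+\alpha$. Now (A.1) follows from
$$(\kappa+\alpha)(\alpha+\beta)-\alpha j=\kappa\beta+\alpha^2-\alpha\ge0.$$

If $x\not\sim v$, then $d_x=d_x'$, $j=\kappa+\beta$, $\bar e\ge1+\alpha+\beta$ and $a\ge4$. For $\kappa\ge2$ we have $d_xR\le2d_x/\kappa\le2+\alpha$, and (A.1) follows from
$$(\kappa+\alpha)(1+\alpha+\beta)-(1+\alpha)j=\alpha(1+\alpha)+\beta(\kappa-1)\ge0.$$

There remains the case $x\not\sim v$ and $\kappa\le1$, in which $\bar e\ge j$. Let $q$ be $\kappa$ plus the size of a maximum matching between $X$ and $Y$. There are $q$ internally disjoint paths of length at most $3$ from $x$ to $v$. By König's theorem, one can remove $q$ vertices other than $x,v$ so that what is left of the closed neighbourhoods of $x$ and $v$ are two disjoint sets with no edge between them.

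- If $q\ge3$, then $R\le1\le\bar e/j$.
- If $q=2$, then $R\le3/2$. For $d_x\le3$ use $2-2/a\ge d_x/2$. For $d_x\ge4$ use $\bar e\ge(d_x-1)(j-1)\ge3j/2$.
- If $q=\kappa=1$, then $R\le2$ and $\bar e\ge d_xj$. Use $2d_x\le1+d_x^2$.

Finally let $\kappa=0$ and $q\le1$, and let $h\ge3$ be the distance from $x$ to $v$. Then
$$\bar e\ge j(d_x+h-3)+2.$$
For $q=1$ we have $h=3$, and the König set together with the pairs it leaves out gives $\bar e\ge\min\{d_x(j+1)+1,\,(d_x+1)j\}$. For $q=0$ we have $h\ge4$. Then at least $d_x+h-3\ge2$ vertices are at distance $3$ or more from $v$, and each is non-adjacent to $v$ and to its $j$ neighbours. In both cases (A.1) follows from $R\le h$, $j\le a$ and $(d_x-1)(d_x-2)\ge0$. ∎

**Lemma A.1.** *Assume (1.1).*

*a) If $f_{k-1}<y\le f_k$ and $2\le k\ll d/\log(1/p)$, then $J(y)\sim kL$. In particular, $J(y)\sim L(27y/4)^{1/3}$ for $1\ll y\ll(d/\log(1/p))^3$.*

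*b) If $(d/\log(1/p))^3\ll y\ll n^3p$, then $J(y)\sim\sqrt{2\beta dy}$, where $\beta=\frac12\log\big(n^3p/\max(y,d^3)\big)$.*

*Proof.* a) A trap with gain at least $y$ has $a+\ell-1\ge k$. The best trap with $a+\ell-1=k$ and $\rho=1$ has gain $f_k$ and costs at most $kL+k^2\log(1/p)$.

b) The assumption forces $p\to0$, so $L\sim d$. Also $1\ll\beta\le\log(1/p)\ll d$.

For the upper bound take
$$\rho=pe^\beta=\min\big(1,\sqrt{d^3/y}\big),\qquad\ell=\big\lceil\sqrt{y\beta/2d}\,\big\rceil,\qquad a=\big\lceil\sqrt{y/\rho\ell}\,\big\rceil+1.$$
The gain is at least $y$. Both $a$ and $\ell$ tend to infinity, and $a^2/\ell^2\asymp\rho^{-1}\sqrt{d^3/(y\beta^3)}\to0$. Since $I_p(\rho)\le\rho\beta$, the cost is at most
$$(1+o(1))\Big(\ell d+\frac{y\beta}{2\ell}\Big)\sim\sqrt{2\beta dy}.$$

Conversely, an optimal trap has $a,\ell=O(\sqrt{y\beta/d})=o(\sqrt y)$ by the upper bound. Its gain is at least $y$, so $\rho a(a-1)\ell\ge(1-o(1))y$. This gives
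$$\rho\ge C^{-1}\sqrt{d^3/(y\beta^3)}\ge C^{-1}pe^\beta\beta^{-3/2}.$$
Hence $I_p(\rho)\ge\rho(\log(\rho/p)-1)\ge(1-o(1))\rho\beta$. The cost is therefore at least
$$(1-o(1))\Big(\ell d+\frac{y\beta}{2\ell}\Big)\ge(1-o(1))\sqrt{2\beta dy}.\qquad∎$$
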